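# When Is the Characteristic Time Attainable for Bandits under Unknown Constraints?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of an $r$-optimal feasible policy in a Gaussian bandit with $K$ arms and $d$ unknown linear constraints. The best known lower bound on the sample complexity is $T\log(1/\delta)$, where $T$ is the characteristic time. We show that this bound can be loose by a polynomial factor on a single, fixed instance. First, we construct an instance on which every $\delta$-correct algorithm, even one designed for that instance, needs $\tilde\Omega\big(T\sqrt{p\log(1/\delta)}\big)$ samples whenever $\log(1/\delta)\le p$, where $p\approx d\wedge K^{2/3}$. Second, for every instance we design a $\delta$-correct algorithm that uses $\tilde O\big((T\vee K)(\log(1/\delta)+p)\big)$ samples on it. Thus, up to logarithmic factors, the characteristic time is attainable on all instances exactly when $\log(1/\delta)$ exceeds $d\wedge K^{2/3}$. For $d\le K^{2/3}$, the worst-case loss below this threshold is $\tilde\Theta\big(\sqrt{d/\log(1/\delta)}\big)$. Under known constraints, no polynomial loss occurs.

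## 1 Introduction

In pure exploration, an agent samples the arms of a bandit until it can answer a question with error probability at most $\delta$. A change of measure shows that this takes about $T\log(1/\delta)$ samples, for an instance-dependent *characteristic time* $T$. Algorithms that track this bound attain it as $\delta\to0$ (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019).

**Characteristic Times under Constraints.** Carlsson et al. (2024) carry out this programme for the best policy under known linear constraints. Das and Basu (2024) let the constraints be unknown and ask for a feasible $r$-optimal policy. Their guarantees use the characteristic time for known constraints, and their stopping threshold adds $K\wedge d$ to $\log(1/\delta)$. They leave open a lower bound that accounts for the cost feedback.

Das, Azize and Basu (2026) derive such a bound for $\delta\to0$, building on Poiani et al. (2026), and match it up to a discretisation error. These results do not say how small $\delta$ must be for the limit to apply.

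*Example.* Take one safe arm and many rewarding arms, each of which overuses one of $p$ resources. The optimal policy mostly plays the safe arm. However, $k$ of the rewarding arms could form a feasible mixture if each of them slightly relieved the resources used by the others. Any one such coalition is cheap to rule out, and this is all that $T$ measures. The agent must rule out all of them, and it does not know in which direction of the cost space to look.

This raises two questions.

> 1. *Can unknown constraints make a fixed instance much harder than its characteristic time predicts?*
> 2. *What is the smallest term that can replace $K\wedge d$ next to $\log(1/\delta)$?*

**Our Contributions** answer both, up to logarithmic factors. Write $L=\log(1/\delta)$.

1. *A lower bound beyond the characteristic time.* On an explicit instance, every $\delta$-correct algorithm needs $\tilde\Omega(T\sqrt{pL})$ samples for $L\le p\approx d\wedge K^{2/3}$ (Theorem 1). Sampling and stopping may be fully adaptive.

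2. *An upper bound for every instance.* For each instance with $T\ge K$, some $\delta$-correct algorithm uses $\tilde O\big(T(L+\sqrt{dL}\wedge K^{1/2}L^{1/4})\big)$ samples on it (Theorem 2).

3. *A sharp threshold.* The optimal instance-wise additive term is $\tilde\Theta(d\wedge K^{2/3})$ (Corollary 1). With known constraints, none is needed (Proposition 1).

Related work and the sources of our techniques are discussed in Appendix A.

## 2 Exploration at a Finite Confidence Level

**Problem Formulation.** An instance is a matrix $\theta\in\mathbb R^{(d+1)\times K}$. Its first row $\mu^\top$ holds the mean rewards, and its other rows form the constraint matrix $A$. Pulling arm $a$ returns an independent sample of $\mathcal N(\theta_a,I_{d+1})$, where $\theta_a$ is column $a$. For a tolerance $r>0$, the correct answers are

$$\Pi_r(\theta)=\{\pi\in\Delta_K:\ A\pi\le0,\ \text{ and }\ \mu^\top(x-\pi)\le r\text{ for all }x\in\Delta_K\text{ with }Ax\le0\}.$$

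A *Slater instance* is one for which some policy satisfies $A\pi<0$.

**Definition 1 ($\delta$-correctness).** An algorithm with stopping time $\tau_\delta$ and recommendation $\hat\pi$ is $\delta$-correct if it stops almost surely on every Slater instance, and $\mathbb P_\lambda(\tau_\delta<\infty,\ \hat\pi\notin\Pi_r(\lambda))\le\delta$ for every instance $\lambda$.

The characteristic time of Das, Azize and Basu (2026), for unrestricted means, is given by

$$T(\theta)^{-1}=\sup_{\pi,\omega\in\Delta_K}\ \inf_{\lambda:\,\pi\notin\Pi_r(\lambda)}\ \frac12\sum_a\omega_a\|\theta_a-\lambda_a\|^2 .$$

Restricting $\lambda$ to have the same $A$ as $\theta$ gives the known-constraint time $T_{\rm known}(\theta)\le T(\theta)$.

**Goal.** We compare $T(\theta)L$ with

$$\mathsf{OPT}(\theta,\delta)=\inf\{\mathbb E_\theta[\tau_\delta]:\ \text{the algorithm is }\delta\text{-correct}\}.$$

This is the strongest lower bound that holds at $\theta$ for all algorithms.

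### 2.1 The Characteristic Time as a Robustness Radius

For an allocation $n\in(0,\infty)^K$, vectors $x,f\in\mathbb R^K$ and a matrix $E$ with columns $E_a$, let

$$\|x\|_n^2=\sum_a\frac{x_a^2}{n_a},\qquad |f|_n^2=\sum_an_af_a^2,\qquad |E|_n^2=\sum_an_a\|E_a\|^2 .$$

Then $|f^\top x|\le|f|_n\|x\|_n$ and $\|Ex\|\le|E|_n\|x\|_n$. For a perturbation $E$ of $\theta$, we write $f^\top$ for its reward row and $F$ for its cost rows.

Call $\pi$ *$n$-robust* if $\pi\in\Pi_r(\theta+E)$ whenever $|E|_n\le1$. Rescaling $\omega$ in the definition of $T$ gives

$$T(\theta)=2\inf\Big\{\sum_an_a:\ \text{some policy is }n\text{-robust}\Big\}.\tag{1}$$

This is finite on Slater instances. Indeed, a strictly feasible $r/2$-optimal policy exists, and it stays correct near $\theta$ because the optimal value is upper semicontinuous.

Throughout, $\delta\le1/10$, and $c,C$ denote positive universal constants that may change from line to line.

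## 3 A Lower Bound beyond the Characteristic Time

### 3.1 The Instance

Fix $r\in(0,1]$ and let $p=(d-1)\wedge\lfloor K^{2/3}\rfloor$. We assume $p\ge p_0$, where $p_0\ge6^4$ is a large universal constant. Put

$$\alpha=p^{-1/4},\qquad R=\frac r{1-2\alpha},\qquad\eta=\alpha R,\qquad\gamma=\eta p^{-3/4}.$$

Note that $\eta\le1/4$ and $\alpha\gamma=\eta/p$. Number the arms and the constraints from $0$. The instance $\theta^\circ$ is defined as follows.

- The *safe* arm $0$ has reward $0$ and cost $-\gamma$ in every constraint.
- The other $K-1$ arms are *risky*. They are split as evenly as possible into groups $1,\dots,p$.
- An arm of group $i$ has reward $R$, cost $\eta$ in constraint $i$, cost $\eta/\sqrt p$ in constraint $0$, and cost $0$ elsewhere.

Call an instance *flipped* if it differs from $\theta^\circ$ only in the costs of risky arms, and some policy supported on the risky arms has all its costs at most $\eta/(2p)$.

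> **Lemma 1.** (a) A flipped instance has no correct answer in common with $\theta^\circ$.
> (b) $K\le(K-1)/\eta^2\le T(\theta^\circ)\le1802K/\eta^2$.

### 3.2 Hiding a Feasible Coalition

> **Theorem 1.** For every $\delta$ with $\log10\le L\le p$,
> $$\mathsf{OPT}(\theta^\circ,\delta)\ \ge\ c\,T(\theta^\circ)\,\frac{\sqrt{pL}}{\log^3p}.$$

The following heuristic explains the rate. Take $k$ arms from distinct groups. Set their cost in constraint $0$ to zero, and lower their costs by $\eta/k$ in the $k$ constraints of those groups. This flips the instance. With $tK/\eta^2$ pulls, each lowered group constraint has signal-to-noise ratio about $t/k$, so none stands out if $t\ll k$. Constraint $0$ and the average of the other constraints give evidence of order $tk/p$, which is insufficient if it is below $L$. The two conditions balance at $t\approx k\approx\sqrt{pL}$.

The obstacle to a proof is that one hidden set indexes both the arms and the constraints, so an adaptive agent can use information about either to search for the other. We remove this circularity by arranging the coalition in layers, where the arms of each layer relieve the constraints of the next. The proof is in Appendix C.

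**Remark 1 (Assumptions).** For a given $\delta$, the proof uses correctness only on $\theta^\circ$ and on finitely many Slater instances with bounded entries. An arbitrarily small common perturbation of their rewards makes all their optimal policies unique and leaves the argument unchanged.

## 4 Algorithm Design

We now show how much of this loss is unavoidable. Fix a Slater instance $\theta$ and let $\bar T=T(\theta)\vee K$. We build an algorithm that is correct everywhere and fast at $\theta$.

**Component 1: Recommendation Rule.** We choose one policy $\bar\pi$ in advance. Any perturbation that invalidates it must be visible along one of a controlled number of directions, which come from Lagrange multipliers and sparse vectors.

> **Lemma 2 (Certificates).** There are a policy $\bar\pi$ and an allocation $\bar n$, with $\bar n_a\ge\bar T/K$ and $\sum_a\bar n_a\le5\bar T$, such that the following hold. Call $E$ *harmful* if $\bar\pi\notin\Pi_r(\theta+E)$.
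>
> (a) Every harmful $E$ has $|E^\top y|_{\bar n}\ge1/2$ for some unit vector $y\in\mathbb R^{d+1}$.
>
> (b) For every $k\in[K]$ and $\beta\in(0,1/6]$, there are a unit vector $y^\circ$ and a finite subset $\mathcal Y$ of the unit ball, with $\log|\mathcal Y|\le C\big(k+\frac K{k\beta^2}\big)\log(2Kd)$, such that every harmful $E$ satisfies
> $$\max_{y\in\mathcal Y}|E^\top y|_{\bar n}\ge\frac12\qquad\text{or}\qquad|E^\top y^\circ|_{\bar n}\ge\frac{\sqrt{k/K}}{32\beta}.$$

**Component 2: Sampling Strategy.** We do not track $\bar n$. Instead, we draw arms at random from it and sample them at several depths.

> **Lemma 3 (Multi-scale test).** Let $N=\sum_an_a\ge K$, $\min_an_a\ge N/(5K)$, $\epsilon\in(0,1]$ and $L\ge1$. Let $\mathcal Y$ be either a finite subset of the unit ball, with $H=\log|\mathcal Y|$, or the unit sphere, with $H=\sqrt{dL\log(2K)}$. There is a test that uses at most
> $$C\log^2(2K)\,N\epsilon^{-2}\big(L\log(2K)+H\big)$$
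> pulls and accepts $\theta$ with probability at least $3/4$. If $|E^\top y|_n\ge\epsilon$ for some $y\in\mathcal Y$, it accepts $\theta+E$ with probability at most $e^{-L}$.

**Component 3: Stopping Rule.** We repeat the tests with growing confidence and return $\bar\pi$ once they accept. A uniform sampler runs in parallel, so that the algorithm also stops on other instances.

> **Theorem 2.** For every Slater instance $\theta$,
> $$\mathsf{OPT}(\theta,\delta)\le C\log^3(2Kd)\ \bar T\,\Big(L+\min\big\{\sqrt{dL},\ K^{1/2}L^{1/4}\big\}\Big).$$

**Proposition 1 (Known constraints).** If $A$ is known, so that correctness is required only over reward vectors, then some $\delta$-correct algorithm has $\mathbb E_\theta[\tau_\delta]\le C\log^3(2K)\,(T_{\rm known}(\theta)\vee K)\,L$.

> **Corollary 1.** Let $p\ge p_0$ and $r\le1$, and consider Slater instances with $T(\theta)\ge K$.
>
> *Part i.* Every such instance satisfies $\mathsf{OPT}(\theta,\delta)\le C\log^3(2Kd)\,T(\theta)\,(L+d\wedge K^{2/3})$.
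>
> *Part ii.* If $\mathsf{OPT}(\theta^\circ,\delta)\le b_1T(\theta^\circ)(L+b_2)$ for all $\delta\le1/10$, with $b_1\ge1$ and $b_2\ge3$, then $b_1^2b_2\ge c\,(d\wedge K^{2/3})/\log^6p$.
>
> *Part iii.* If $d\le K^{2/3}$ and $L\le d-1$, then
> $$\frac c{\log^3d}\sqrt{\frac dL}\ \le\ \sup_\theta\frac{\mathsf{OPT}(\theta,\delta)}{T(\theta)L}\ \le\ C\log^3(2Kd)\sqrt{\frac dL}.$$

**Implications.** When $d\le K^{2/3}$, an additive term of order $K\wedge d$, as in the threshold of Das and Basu (2024), is necessary up to logarithms. No sampling or stopping rule removes it. For larger $d$, no lower bound on a fixed instance can justify more than $K^{2/3}$. By Proposition 1, the polynomial loss is caused by the constraints being unknown.

## 5 Discussion & Future Work

We have located, up to logarithms, the confidence level at which the characteristic time becomes attainable under unknown linear constraints.

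Three limitations remain. First, for $d>K^{2/3}$ the threshold is determined, but the size of the loss below it is not: the worst-case ratio $\mathsf{OPT}/T$ lies between $K^{1/3}L^{1/2}$ and $K^{1/2}L^{1/4}$, up to logarithms. Second, the algorithm of Theorem 2 is tuned to one instance and is not computationally efficient. Its role is to limit lower bounds, and a single algorithm for all instances may pay more. Third, we assume independent Gaussian noise, and our hard instance has a small Slater margin, of order $r/p$.

## Appendix A Extended Related Work

**Moderate confidence.** Simchowitz et al. (2017) and Chen et al. (2017) prove lower bounds that exceed the characteristic-time bound at fixed $\delta$. Gangrade et al. (2024) prove a dimension-dependent bound for testing the feasibility of a linear program. These bounds hold on average, or in the worst case, over a family of instances. Theorem 1 fixes the instance before the algorithm. To our knowledge, no polynomial gap of this kind was known for constrained pure exploration.

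**Techniques.** Separating the verification of an answer from the search for it follows Karnin (2016). Our alternatives are related to planted submatrices (Butucea and Ingster, 2013). Splitting a Gaussian into an approximately shifted Gaussian and a remainder resembles a device of Ma and Wu (2015).

The rank-one perturbation behind (4) is standard in the conditioning of linear programs (Renegar, 1994), and Das, Azize and Basu (2026) give a closed form in the same spirit. Sampling at several depths is Levin's work investment strategy (see Goldreich, 2017).

## Appendix B Properties of the Instance: Proof of Lemma 1

**Step 1: Disjoint answers.** If $x$ is feasible for $\theta^\circ$, constraint $0$ gives $(1-x_0)\eta/\sqrt p\le\gamma$. Hence $1-x_0\le\alpha$, and the reward of $x$ is at most $\alpha R$.

In a flipped instance, mix the given risky policy with weight $\alpha/2$ of the safe arm. The mixture has costs at most $\eta/(2p)-\alpha\gamma/2=0$. Its reward is $(1-\alpha/2)R>\alpha R+r$. This proves (a).

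**Step 2: Lower bound on $T$.** Setting the costs of one risky arm $a$ to zero flips the instance, and this perturbation has $|E|_n^2\le2\eta^2n_a$. By (a), a robust policy requires $n_a\ge1/(2\eta^2)$ for every risky arm. Now apply (1).

**Step 3: Upper bound on $T$.** Let $n_0=\gamma^{-2}$ and $n_a=900/\eta^2$ for $a\ge1$. We show that the policy playing only the safe arm is $n$-robust. Since $p^{3/2}\le K$, this gives the upper bound in (b).

Let $|E|_n\le1$. The entries of $E_0$ are at most $\gamma$ in absolute value, so the safe arm stays feasible. Suppose that a policy $x$ is feasible for $\theta^\circ+E$ and beats the safe arm by more than $r$. As $|f_a-f_0|\le\eta/30+\gamma<\eta$, we get $r<(1-x_0)R+\eta$. That is, $x_0<3\alpha\le1/2$.

Let $x'$ be the risky part of $x$, and let $w\in\mathbb R^p$ list its mass in each group. Feasibility gives $Ax'-2\gamma x_0\mathbf 1\le-Fx'$, and $2\gamma x_0\le6\eta/p$. Therefore

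$$\big\|(Ax'-(6\eta/p)\mathbf 1)_+\big\|\le\|Fx'\|\le\|x'\|_n\le\eta\|w\|/30 .$$

Constraint $0$ yields $\|w\|/30\ge\frac1{2\sqrt p}-\frac6p\ge\frac1{4\sqrt p}$, so $\|w\|\ge7.5/\sqrt p$. Constraints $1,\dots,p$ yield $\|w\|-6/\sqrt p\le\|w\|/30$, so $\|w\|<7/\sqrt p$. This is a contradiction. ∎

## Appendix C The Lower Bound: Proof of Theorem 1

Fix a $\delta$-correct algorithm. We compare two experiments. In the first, it runs on a random flipped instance. In the second, its feedback is distributed exactly as on $\theta^\circ$.

Set

$$h=\lceil\log_2(4p)\rceil,\quad\rho=\tfrac12\sqrt{L/p},\quad k=\rho\lfloor p/h\rfloor,\quad\varepsilon=\frac{4\eta}k,\quad\kappa=\frac1{8\log p},\quad m=\Big\lfloor\frac\kappa{\varepsilon^2}\Big\rfloor .$$

For $p\ge p_0$, we have $\rho\le1/2$, $k\ge\rho p/(2h)\ge\sqrt p/(4h)$ and $m\ge\kappa/(2\varepsilon^2)$. Also, every group has at least $G:=K/(2p)$ arms.

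**Step 1: Layered alternatives.** Choose disjoint layers $V_1,\dots,V_h\subseteq[p]$, each of size $\lfloor p/h\rfloor$. Give each group $i$ in a layer a representative arm $a_i$ and a label $B_i\in\{0,1\}$. Let $S_j=\{i\in V_j:B_i=1\}$. We say that $a_i$ is *planted in layer $j$* if $i\in S_j$.

Define an instance $\lambda$ by changing the planted arms of $\theta^\circ$. An arm planted in layer $j$ has its cost in constraint $0$ lowered to zero. If $j<h$, its cost in every constraint of $S_{j+1}$ is also lowered by $\varepsilon$.

We claim that $\lambda$ is flipped if $|S_j|\ge k/2$ for all $j$. Give weight $2^j$ to every arm planted in layer $j$. The total weight is at least $2^h\ge4p$. Before normalisation:

- a constraint in $S_{j+1}$ has cost $2^{j+1}\eta-2^j\varepsilon|S_j|\le0$;
- a constraint in $S_1$ has cost $2\eta$;
- every other constraint has cost $0$.

After normalisation, all costs are at most $\eta/(2p)$, as claimed.

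**Step 2: Two experiments.** Attach a *tape* $Z_i\in\mathbb R^m$ to each constraint $i\in\{0\}\cup V_2\cup\dots\cup V_h$.

A pull of arm $a$ returns $\theta^\circ_a$ plus noise. The noise is fresh and standard Gaussian, with one exception. If $a$ is planted in layer $j$, the noise in each constraint $i\in\{0\}\cup V_{j+1}$ is the next unread entry of $Z_i$. Here $V_{h+1}=\emptyset$, and fresh noise is used once a tape is exhausted.

In both experiments, the representatives are uniform in their groups. The representatives, the pairs $(B_i,Z_i)$, the tape $Z_0$ and the fresh noise are mutually independent. The labels in $V_1$ are Bernoulli$(\rho)$. The experiments differ as follows.

- Under $P$, we have $Z_0\sim\mathcal N(-\eta p^{-1/2}\mathbf 1,I)$. For $i$ in layers $2,\dots,h$, the label $B_i$ is Bernoulli$(\rho)$, and given $B_i$ we have $Z_i\sim\mathcal N(-\varepsilon B_i\mathbf 1,I)$.
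- Under $Q$, all tapes are standard Gaussian. For $i$ in layers $2,\dots,h$, we set $B_i=\mathbb 1\{U_i\le\rho\psi(Z_i)\}$, where the $U_i$ are independent and uniform on $[0,1]$, and
$$\psi=\Lambda\wedge2,\qquad\Lambda(z)=\exp(-\varepsilon\mathbf 1^\top z-m\varepsilon^2/2).$$
For $i\in V_1$, we realise the label as $B_i=\mathbb 1\{U_i\le\rho\}$.

**Step 3: The experiments are close.** Take the standard Gaussian measure as reference. The pair $(B_i,Z_i)$ has densities $(\rho\Lambda,\ 1-\rho)$ under $P$ and $(\rho\psi,\ 1-\rho\psi)$ under $Q$, for labels $1$ and $0$ respectively. Its $\chi^2$-divergence is

$$\mathbb E\Big[\frac{\rho(\Lambda-\psi)^2}\Lambda+\frac{\rho^2(\psi-1)^2}{1-\rho}\Big]\le\rho\,\mathbb E[\Lambda\mathbb 1\{\Lambda>2\}]+2\rho^2\,\mathbb E(\Lambda-1)^2 .$$

Let $v=m\varepsilon^2\le\kappa$. Then $\mathbb E(\Lambda-1)^2=e^v-1\le2\kappa$, and

$$\mathbb E[\Lambda\mathbb 1\{\Lambda>2\}]=\mathbb P\big(\mathcal N(v/2,v)>\log2\big)\le e^{-1/(8\kappa)}=1/p .$$

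There are at most $p$ such pairs. The tape $Z_0$ contributes a KL-divergence of $m\eta^2/(2p)\le\kappa\rho^2p$. Since $\mathrm{KL}\le\chi^2$, for $p\ge p_0$ we obtain

$$\mathrm{KL}(Q\|P)\le\rho+5\kappa\rho^2p\le L/4.\tag{2}$$

**Step 4: Under $Q$, the algorithm sees $\theta^\circ$.** Let $\mathcal G_j$ consist of all representatives, together with the variables $U_i$ and tapes $Z_i$ of layers $1,\dots,j$. It determines $S_1,\dots,S_j$. Let $Q_j$ be the variant of $Q$ in which $Z_0$ is never read, and only arms planted in layers below $j$ read tapes.

We show by downward induction that $\mathcal G_j$ and the algorithm's transcript have the same joint law under $Q$ and $Q_j$. We use one fact repeatedly. Suppose that a standard Gaussian tape is independent of everything else in use, and is read in order at times determined by the past. Then it can be replaced by fresh noise without changing the law.

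For $j=h$, condition on $\mathcal G_h$ and apply this fact to $Z_0$. To pass from $j+1$ to $j$, note that $Q_{j+1}$ never consults the labels of $V_{j+1}$. The tapes of $V_{j+1}$ therefore matter only through being read by arms planted in layer $j$. Conditioning on $\mathcal G_j$ and replacing these tapes by fresh noise gives $Q_j$.

The experiment $Q_1$ is a run on $\theta^\circ$. Hence the transcript under $Q$ has the same law as on $\theta^\circ$.

Now let $a$ be an arm of group $i\in V_j$, and let $N_a$ be its number of pulls. If $a$ is planted, then $a_i=a$ and $U_i\le2\rho$. Under $Q_j$, the transcript is independent of $(a_i,U_i)$, so the same holds under $Q$. Thus

$$\mathbb E_Q[N_a\mathbb 1\{a\text{ is planted}\}]\le\frac{2\rho}G\,\mathbb E_{\theta^\circ}[N_a].$$

Summing over arms, the total number $M$ of pulls of planted arms satisfies

$$\mathbb E_Q[M]\le\frac{2\rho}G\,\mathbb E_{\theta^\circ}[\tau_\delta].\tag{3}$$

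**Step 5: Change of measure.** Let $\mathcal E$ be the event that $|S_j|\ge k/2$ for all $j$, that $M\le m$, and that the algorithm stops with an answer in $\Pi_r(\theta^\circ)$.

Under $P$, condition on the labels and representatives. As long as no read goes past the end of a tape, the feedback is that of $\lambda$. By Step 1, Lemma 1(a) and $\delta$-correctness, $P(\mathcal E)\le\delta$.

Suppose that $\mathbb E_{\theta^\circ}[\tau_\delta]\le mG/(20\rho)$. Then $Q(M>m)\le0.1$ by (3) and Markov's inequality. Under $Q$, the labels are independent with means in $[\rho(1-1/p),\rho]$. By Chebyshev's inequality, some $|S_j|$ is below $k/2$ with probability at most $9h/k\le0.1$. By Step 4, the algorithm returns an answer in $\Pi_r(\theta^\circ)$ with probability at least $0.9$. Hence $Q(\mathcal E)\ge0.7$.

The data-processing inequality and $L\ge\log10$ now give

$$\mathrm{KL}(Q\|P)\ge0.7L-\log2>L/4,$$

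which contradicts (2). Therefore

$$\mathbb E_{\theta^\circ}[\tau_\delta]>\frac{mG}{20\rho}\ge c\,\frac{\kappa\rho p}{h^2}\cdot\frac K{\eta^2}\ge c\,\frac{\sqrt{pL}}{\log^3p}\,T(\theta^\circ),$$

where the last step is Lemma 1(b). ∎

## Appendix D Certificates: Proof of Lemma 2

**Step 1: Consequences of robustness.** Put $s=\bar T^{-1/2}$. By (1), there is an $n^0$-robust policy $\pi$ with $\sum_an^0_a\le\bar T$. Adding $s$ to all entries of one cost row is a perturbation with $|E|_{n^0}\le1$, so $A\pi\le-s\mathbf 1$.

Let $n=2n^0+\bar T\pi+(\bar T/K)\mathbf 1$. Then $\|\pi\|_n\le s$. We claim that, for all $x\in\Delta_K$,

$$\mu^\top(x-\pi)+\|x-\pi\|_n>r\quad\Longrightarrow\quad\|(Ax)_+\|>\|x\|_n.\tag{4}$$

Suppose this fails for some $x$. Choose $f$ with $|f|_n\le1$ and $f^\top(x-\pi)=\|x-\pi\|_n$. Let $F$ have columns $F_a=-(Ax)_+\,x_a/(n_a\|x\|_n^2)$. Then $|F|_n\le1$, so $|E|_{n^0}\le1$. But under $\theta+E$, the policy $x$ is feasible and beats $\pi$ by more than $r$. This contradicts robustness.

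**Step 2: The recommendation.** Let $z$ maximise the concave function

$$\phi(x)=\mu^\top(x-\pi)-\|x-\pi\|_n$$

over $\{x\in\Delta_K:Ax\le0\}$, and let $g=\phi(z)\ge\phi(\pi)=0$. Since $\pi$ is a Slater point, there is a Lagrange multiplier $l\ge0$ with

$$\phi(x)\le g+l^\top Ax\qquad\text{for all }x\in\Delta_K.\tag{5}$$

Taking $x=\pi$ shows that $\|l\|_1\le g/s$.

Set $\bar\pi=(\pi+z)/2$ and $\bar n=n+\bar Tz$. Then $\sum_a\bar n_a\le5\bar T$, $A\bar\pi\le-(s/2)\mathbf 1$ and $\|\bar\pi\|_{\bar n}\le s$. Also, $|\cdot|_{\bar n}\ge|\cdot|_n$.

**Step 3: A witness, and part (a).** We include all coordinate vectors in $\mathcal Y$. For both parts, we may thus assume that every row of the harmful $E$ has $|\cdot|_{\bar n}$-norm below $1/2$.

Then $\bar\pi$ is feasible for $\theta+E$. So there is $x\in\Delta_K$ with $(A+F)x\le0$ and $(\mu+f)^\top(x-\bar\pi)>r$. Since $(\mu+f)^\top(\bar\pi-\pi)\ge\phi(z)/2$, we get

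$$\mu^\top(x-\pi)+\tfrac12\|x-\pi\|_n>r+g/2,\qquad Ax\le-Fx.\tag{6}$$

Identify $y\in\mathbb R^d$ with $(0,y)\in\mathbb R^{d+1}$. For every such $y$,

$$|E^\top y|_{\bar n}\ge\frac{-y^\top Fx}{\|x\|_n}.\tag{7}$$

By (4) and (6), $\|Fx\|>\|x\|_n$. Taking $y=-Fx/\|Fx\|$ proves (a).

**Step 4: Part (b).** Let $\mathcal N(q,D)\subset\mathbb R^D$ be the union of $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $q\wedge D$. It can be chosen with at most $(5D)^q$ elements. For every vector $u$, some $v\in\mathcal N(q,D)$ has $v^\top u$ at least $7/8$ times the norm of the $q$ entries of $u$ largest in absolute value.

Put $b=8s\sqrt{K/k}\ge8s$. We distinguish three cases.

*Case 1: $\|x\|_n\ge b$.* Let $\xi_a=x_a/\sqrt{n_a}$, so that $\|\xi\|=\|x\|_n$. We have $\|\xi\|_1\le s\sqrt K\le\sqrt k\|\xi\|/8$. The entries of $\xi$ outside its $k$ largest therefore have norm at most $\|\xi\|_1/\sqrt k\le\|\xi\|/8$.

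Write $\langle v,x\rangle_n=\sum_av_ax_a/\sqrt{n_a}$. Some $v\in\mathcal N(k,K)$ then has $\langle v,x\rangle_n\ge\frac34\|x\|_n$. Since $\|\pi\|_n\le\|x\|_n/8$,

$$\langle v,x-\pi\rangle_n\ge\tfrac58\|x\|_n\ge\tfrac12\|x-\pi\|_n .$$

By (6), $x$ lies in the convex set

$$W_v=\{x'\in\Delta_K:\ \mu^\top(x'-\pi)+\langle v,x'-\pi\rangle_n>r\}.$$

By (4), every $x'$ in the closure of $W_v$ satisfies

$$\max_{y\ge0,\ \|y\|\le1}y^\top Ax'=\|(Ax')_+\|\ge\langle v,x'\rangle_n .$$

The minimax theorem gives a single $y_v\ge0$, with $\|y_v\|\le1$, such that $y_v^\top Ax'\ge\langle v,x'\rangle_n$ on all of $W_v$. This vector does not depend on $E$. We include $y_v$ in $\mathcal Y$ for each $v$ with $W_v\ne\emptyset$. By (6) and (7), $|E^\top y_v|_{\bar n}\ge3/4$.

*Case 2: $\|x\|_n<b$ and $\mu^\top(x-\pi)+\|x-\pi\|_n>(1+\beta)r$.* The policy $(x+\beta\pi)/(1+\beta)$ satisfies the premise of (4). Hence

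$$\|(Ax-\beta s\mathbf 1)_+\|\ge\|(Ax+\beta A\pi)_+\|>\|x+\beta\pi\|_n\ge\|x\|_n .$$

Let $q=\lceil b^2/(\beta s)^2\rceil=\lceil64K/(k\beta^2)\rceil$. If at most $q$ entries of $Ax$ exceed $\beta s$, the last display shows that they have norm above $\|x\|_n$. Otherwise, any $q$ of these entries have norm at least $b>\|x\|_n$.

In both situations, (6) gives at most $q$ entries of $-Fx$ whose norm exceeds $\|x\|_n$. We include $\mathcal N(q,d)$ in $\mathcal Y$. By (7), one of its elements has $|E^\top y|_{\bar n}\ge7/8$.

*Case 3: $\|x\|_n<b$ and $\mu^\top(x-\pi)+\|x-\pi\|_n\le(1+\beta)r$.* Subtracting (6) gives $\|x-\pi\|_n+g<2\beta r$. Using (5) and then (6),

$$l^\top Ax\ge\phi(x)-g>r-\tfrac32\big(\|x-\pi\|_n+g\big)>r/2 .$$

So $l\ne0$, and $\|l\|\le g/s<2\beta r/s$. Take $y^\circ=l/\|l\|$. Then $(y^\circ)^\top Ax\ge s/(4\beta)$, and (6) and (7) yield

$$|E^\top y^\circ|_{\bar n}\ge\frac s{4\beta b}=\frac{\sqrt{k/K}}{32\beta}.$$

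If $l=0$, Case 3 cannot occur and $y^\circ$ is arbitrary.

Finally, $|\mathcal Y|\le d+1+(5K)^k+(5d)^q$, which gives the stated size bound. ∎

## Appendix E The Multi-Scale Test: Proof of Lemma 3

We use the following result of Birgé (2001, Lemma 8.1). For $X\sim\mathcal N(u,I_D)$ and $x>0$, each of the events

$$\|X\|^2\ge D+\|u\|^2+2\sqrt{(D+2\|u\|^2)x}+2x,\qquad\|X\|^2\le D+\|u\|^2-2\sqrt{(D+2\|u\|^2)x}\tag{8}$$

has probability at most $e^{-x}$.

**Step 1: The test.** Let $\omega=n/N$ and

$$J=\lceil\log_2(5K)\rceil,\qquad m=\lceil L\rceil+1,\qquad L'=m\log(320eK),\qquad t=C_1(L'+H),$$

where $C_1$ is a large universal constant.

At each level $i\in[J]$, make $8m2^i$ independent draws from $\omega$. For each drawn arm $a$, take $\nu_i=\lceil2JNt/(m2^i\epsilon^2)\rceil$ fresh samples. Record $\sqrt{\nu_i}$ times the difference between their mean and $\theta_a$. On $\theta+E$, this record has law $\mathcal N(\sqrt{\nu_i}E_a,I)$.

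There are at most $160mK$ records. The number of pulls is at most $16J^2Nt/\epsilon^2+160mK$, which is within the stated bound because $N\ge K$ and $t\ge m$.

A *pooled vector* is a sum of $m$ distinct records, with arbitrary signs, divided by $\sqrt m$. There are at most $2^m\binom{160mK}m\le e^{L'}$ of them. The test accepts if every pooled vector $X$ satisfies

- $\max_{y\in\mathcal Y}y^\top X\le\sqrt t/2$, when $\mathcal Y$ is finite;
- $\|X\|^2\le d+1+t/2$, when $\mathcal Y$ is the sphere.

**Step 2: Accepting $\theta$.** When $E=0$, each pooled vector is standard Gaussian. For finite $\mathcal Y$, the rejection probability is at most $e^{L'+H-t/8}\le1/4$.

For the sphere, a large $C_1$ ensures $t/2\ge2\sqrt{(d+1)(L'+2)}+2(L'+2)$. By (8) and a union bound, the rejection probability is at most $e^{-2}$.

**Step 3: Finding a good level.** Suppose that $|E^\top y|_n\ge\epsilon$, and let $\varphi(a)=(y^\top E_a)^2$. Let $z_i$ be the largest $z$ with $\omega\{\varphi\ge z\}\ge2^{-i}$. Then $\omega\{\varphi>z_i\}<2^{-i}$. Also $z_J=\max\varphi$, because $\min_a\omega_a\ge2^{-J}$. Hence

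$$\frac{\epsilon^2}N\le\sum_a\omega_a\varphi(a)\le z_1+\sum_{i=2}^Jz_i\,\omega\{\varphi>z_{i-1}\}\le2\sum_{i=1}^J2^{-i}z_i .$$

So some level $i$ has $z_i\ge2^i\epsilon^2/(2JN)$, and thus $\nu_iz_i\ge t/m$.

**Step 4: Rejecting $\theta+E$.** The number of draws at level $i$ with $\varphi\ge z_i$ is binomial with mean at least $8m$. By Chernoff's bound, it is below $m$ with probability at most $e^{-m}$.

Otherwise, condition on the draws and pool the first $m$ such records, using the signs of $y^\top E_a$. The result has law $\mathcal N(u,I)$ with $\|u\|\ge y^\top u\ge\sqrt t$.

For finite $\mathcal Y$, this vector passes with probability at most $e^{-t/8}\le e^{-m}$. For the sphere, a large $C_1$ ensures $2\sqrt{(d+1+2\|u\|^2)m}\le\|u\|^2/2$, so (8) gives the same bound. In total, the test accepts with probability at most $2e^{-m}\le e^{-L}$. ∎

## Appendix F Sample Complexity Upper Bounds

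### F.1 Proof of Theorem 2

**Step 1: Two procedures.** Take $\bar\pi$ and $\bar n$ from Lemma 2. The allocation $\bar n$ satisfies the hypotheses of Lemma 3.

The first procedure applies Lemma 3 to the sphere with $\epsilon=1/2$. It uses at most $C\log^3(2K)\,\bar T\,(L+\sqrt{dL})$ pulls.

The second uses Lemma 2(b) with $\beta=L^{-1/4}/6$ and $k=K\wedge\lceil K^{1/2}L^{1/4}\rceil$. It tests $\mathcal Y$ with $\epsilon=1/2$, tests $\{y^\circ\}$ with $\epsilon=1\wedge\frac{\sqrt{k/K}}{32\beta}$, and accepts if both tests accept. Its number of pulls is at most

$$C\log^3(2Kd)\,\bar T\Big(L+k+\frac K{k\beta^2}+\frac{K\beta^2L}k\Big)\le C\log^3(2Kd)\,\bar T\big(L+K^{1/2}L^{1/4}\big).$$

We keep the cheaper procedure. It accepts $\theta$ with probability at least $1/2$. It accepts an instance on which $\bar\pi$ is wrong with probability at most $e^{-L}$.

**Step 2: Repetition.** In round $i=1,2,\dots$, run the procedure on fresh samples, with $L+i+1$ in place of $L$ in Lemma 3. Return $\bar\pi$ at the first acceptance.

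On any instance, the error probability is at most $\sum_{i\ge1}e^{-L-i-1}\le\delta/2$. On $\theta$, round $i$ is reached with probability at most $2^{1-i}$ and costs at most $3i$ times the bound of Step 1. The expected total is therefore within a constant factor of that bound.

**Step 3: Termination.** Alternate these pulls with those of a uniform sampler. This sampler keeps entrywise confidence intervals whose widths tend to zero, and which hold at all times with probability at least $1-\delta/2$. It stops when some policy is correct for every instance in the resulting box, and returns that policy. On a Slater instance it stops almost surely, because some policy is correct on a whole neighbourhood of the instance.

Returning the first answer produced by either routine gives a $\delta$-correct algorithm and at most doubles the number of pulls. ∎

### F.2 Proof of Proposition 1

Let $\bar T=T_{\rm known}(\theta)\vee K$. Identity (1) holds for $T_{\rm known}$ when only the rewards are perturbed. So there are a policy $\pi$ and an allocation $n$, with $n_a\ge\bar T/K$ and $\sum_an_a\le2\bar T$, such that every reward perturbation invalidating $\pi$ has $|f|_n>1$.

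Apply Lemma 3 with $\epsilon=1$, taking $\mathcal Y$ to contain only the reward coordinate. Then follow Steps 2 and 3 of Section F.1. ∎

### F.3 Proof of Corollary 1

Part i follows from Theorem 2, since $\sqrt{dL}\le d+L$ and $K^{1/2}L^{1/4}\le K^{2/3}+L$.

For Part ii, note that $p\ge(d\wedge K^{2/3})/2$, so the claim is immediate if $b_2>p$. Otherwise, apply Theorem 1 with $L=b_2$ to get $2b_1b_2\ge c\sqrt{pb_2}/\log^3p$, and square both sides.

In Part iii, $p=d-1$. The two bounds are then Theorems 1 and 2, because $T(\theta^\circ)\ge K$ by Lemma 1. ∎
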